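\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\Id}{\mathrm{Id}}

\title{\textbf{Exact Control of the Soul of Kupershmidt's Super KdV Equation by Fermionic Point Forces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
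Kupershmidt's super KdV equation couples a bosonic and a fermionic field. We study its smooth periodic states under a control that acts only on the fermionic field, at finitely many points. Such a control changes neither the body nor the mean of the bosonic field, and the linearized system misses every bosonic direction. For a residual set of initial bodies, we prove that the body and the mean are the only constraints: one odd input at one point joins any two compatible states exactly, in any time and for any number of Grassmann generators. For an arbitrary body, a given time and finitely many generators, three sufficiently close points are enough, whereas two points may fail. If the body at an actuator is constant on no time interval, then controllability on all intervals is equivalent to a uniqueness property of the linear Lax equation. The constant bodies at which one point fails are determined explicitly.
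\end{abstract}

\noindent \textbf{Keywords:} Controllability, Super KdV equation, Grassmann algebra, Pointwise control, Lax pair \\

\noindent \textbf{MSC (2020):} 93B05, 93C20, 35Q53, 37K10, 58C50

\tableofcontents

\section{Introduction}

The super KdV equations are basic examples of dynamical systems with commuting and anticommuting variables. The first one was found by Kupershmidt \cite{Kup} and a second by Manin and Radul \cite{MR}. Both arise from a zero-curvature condition for $\mathfrak{osp}(2\vert1)$ \cite{DR}. Sahoo, Pati and Khuntia \cite{SPK} name the control of super KdV as their motivation for extending the linear control systems of Ayala and Tirao \cite{AT} to Lie supergroups. They give a necessary and a sufficient rank condition in finite dimension, and do not treat the equation itself. We know of no earlier controllability result for it.

The ordinary KdV equation is much better understood. In 1996, Russell and Zhang \cite{RZ} proved its local exact controllability on the circle by a localized force. Laurent, Rosier and Zhang \cite{LRZ} obtained the global result in large time, and Niu, Wang and Xiang \cite{NWX} treated measurable control regions near equilibria. Point controls for a linear KdV system with constant coefficients were studied in \cite{CKP}. On an interval, Rosier \cite{Ros} discovered critical lengths at which the linearization loses finitely many directions. Nonlinear terms can recover these directions, as shown by Coron and Cr\'epeau \cite{CC}, or can obstruct small-time control \cite{CKN}. Beauchard and Marbach \cite{BM} constructed a parabolic equation whose quadratic term recovers infinitely many lost directions. Gherdaoui \cite{Gh} used a term bilinear in two different controls for a Schr\"odinger equation. This last mechanism is the closest to ours, since one odd input has several real coefficients.

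Here we consider Kupershmidt's equation on $\T=\R/2\pi\Z$ with a purely fermionic control,
\begin{equation}\label{sys}
\Sigma:\qquad
\begin{aligned}
u_t&=-u_{xxx}+6uu_x-3\xi\xi_{xx},\\
\xi_t&=-4\xi_{xxx}+6u\xi_x+3u_x\xi+\eta,\qquad \eta=\sum_{y\in X}\nu_y(t)\,\delta_y .
\end{aligned}
\end{equation}
The field $u$ is even, and $\xi$ and the inputs $\nu_y$ are odd, in a Grassmann algebra with $L\le\infty$ generators. The set $X\subset\T$ of actuators is finite and contains $0$. The body $U$ of $u$ solves the unforced KdV equation, and the mean of $u$ is conserved. We call $\Sigma$ \emph{soul controllable} when any two smooth states compatible with these two facts can be joined exactly. In the linearization at $(U,0)$ the control does not reach $u$ at all. So a first-order test, such as the super ad-rank condition of \cite{SPK}, misses infinitely many directions.

We prove four results, none of which needs small data.
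\begin{enumerate}
\item If $U(\cdot,0)$ is constant on no interval, then $\Sigma$ is soul controllable on every interval if and only if no nonzero solution of the linear Lax equation vanishes at all actuators during a time interval (Theorem \ref{criterion}).
\item For a residual set of initial bodies, one actuator gives soul controllability in every time and for every $L\le\infty$ (Theorem \ref{generic}).
\item For every body, every time and every finite $L$, any three sufficiently close actuators give soul controllability (Theorem \ref{three}). The number three is optimal (Example \ref{extwo}).
\item For a constant body $\kappa$ and $L\ge2$, one actuator fails exactly when $-6\kappa=4(j^2+jk+k^2)$ with integers $j\ne k$, or $-6\kappa=n^2$ with an integer $n\ge1$ (Theorem \ref{constant}). The second family comes from a quadratic obstruction.
\end{enumerate}
With an additional localized bosonic force and finite $L$, any two states of the same mean can be joined (Corollary \ref{global}).

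The Wronskian of two fermionic waves acts as a bosonic force. A moment problem, in the tradition of Fattorini and Russell \cite{FR}, shows that such forces miss only finitely many directions along any body. A missed direction is a variation of the body which changes the Baker--Akhiezer function at the actuators only by a constant factor. The zero-curvature identities then show that this variation is zero, unless the body is constant in time at the actuator.

Section \ref{sec2} fixes the notation and the notion of solution. Section \ref{sec3} describes the reachable directions up to finite-dimensional obstructions. Section \ref{sec4} reduces the nonlinear problem to these obstructions, analyzes them, and gives the main theorems and examples. Section \ref{sec5} lists what remains open.

\section{Preliminaries}\label{sec2}

We follow DeWitt \cite{DeW}. For $1\le L\le\infty$, the Grassmann algebra with anticommuting generators $\theta_1,\theta_2,\dots$ consists of all formal sums $\sum_I a_I\theta^I$. Here $a_I\in\R$, the set $I$ runs over the finite sets of indices at most $L$, and $\theta^I$ is the increasing product. The \emph{body} of an element is $a_\emptyset$ and the rest is its \emph{soul}.

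A \emph{state} is a pair $(u,\xi)$, with $u$ even and $\xi$ odd, whose coefficients lie in $C^\infty(\T)$. For a control on $[t_0,t_1]$, every coefficient of every $\nu_y$ lies in $C_c^\infty(t_0,t_1)$. We write $\langle f,g\rangle=\int_\T fg\,dx$, without conjugation, and $[f]$ for the mean of $f$. The letter $J$ denotes a nonempty open time interval.

\begin{lemma}\label{linear}
Let $P=\partial_t+a\partial_x^3+b\partial_x+c$ on $[t_0,t_1]\times\T$, where $a\ne0$ is a real constant and $b,c$ are real and smooth.
\begin{enumerate}
\item The Cauchy problem for $Pg=f$ is well posed in every $H^\sigma(\T)$, in both time directions, for $f\in L^1_tH^\sigma$. The bounds depend on finitely many derivatives of $b,c$.
\item Let $f\in C^\infty_tH^{-1}$ be smooth near the initial time, and let the initial value be smooth. Then $g\in C_t^\infty H^2$, and $g$ is smooth on each time interval where $f$ is smooth.
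\item If $g$ is smooth, $Pg=0$ and $g=g_x=g_{xx}=0$ on $J\times\{0\}$, then $g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is the usual energy estimate. For part 2, the functions $g_m=\partial_t^mg\in C_tH^{-1-3m}$ have smooth initial values. Moreover $Pg_m-\partial_t^mf$ is a sum of first-order operators in $x$ applied to $g_0,\dots,g_{m-1}$. Suppose that these lie in $C_tH^2$. Then $g_m\in C_tH^{-1}$ by part 1. If $g_m\in C_tH^\sigma$, part 1 gives $g_{m+1}\in C_tH^{\min(\sigma-1,-1)}$. Solving the equation of $g_m$ for $\partial_x^3g_m$ gives $g_m\in C_tH^{\min(\sigma+2,2)}$. Two such steps yield $g_m\in C_tH^2$. Where $f$ is smooth, solving repeatedly for $\partial_x^3g$ gives smoothness.

For part 3 we use the theorem of Saut and Scheurer \cite{SS}: a solution of class $L^2_{loc}(J;H^3_{loc}(\R))$ which vanishes on $J\times\omega$, with $\omega$ open and nonempty, vanishes on $J\times\R$. Apply it to the periodic extension of $g$, replaced by zero for $x<0$, and then use part 1.
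\end{proof}

The KdV equation $U_t=-U_{xxx}+6UU_x$ is globally well posed in $C^\infty(\T)$, with continuous dependence on the data \cite{Bou}. For a real smooth solution $U$, put
$$\kappa=[U],\qquad B=-4\partial_x^3+6U\partial_x+3U_x,\qquad Av=-v_{xxx}+6(Uv)_x .$$
The operator $B$ is skew-adjoint. If $u$ has body $U$, the coefficient of $\theta^I$ in \eqref{sys}, for $I\neq\emptyset$, is
\begin{equation}\label{tri}
\partial_tu_I=Au_I+f_I\quad(|I|\text{ even}),\qquad \partial_t\xi_I=B\xi_I+f_I+\eta_I\quad(|I|\text{ odd}),
\end{equation}
where $f_I$ is quadratic in the coefficients indexed by nonempty proper subsets of $I$. By Lemma \ref{linear} and induction, a state and a control determine a unique trajectory with coefficients in $C_t^\infty H^2$, forward or backward in time, and its end point is again a state. The mean $[u]$ is conserved because $\xi\xi_{xx}=(\xi\xi_x)_x$.

\begin{definition}
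The system $\Sigma$ is \emph{soul controllable along $U$ on $[t_0,t_1]$} if, whenever $(u^0,\xi^0)$ and $(u^1,\xi^1)$ are states with bodies $U(t_0)$ and $U(t_1)$ and with $[u^0]=[u^1]$, some control steers the first at time $t_0$ to the second at time $t_1$.
\end{definition}

\section{Characterization of Reachable Directions}\label{sec3}

Fix $U$ and an interval $[0,T]$ containing all intervals considered. In this section functions and controls are scalar. The spaces below are real, and are complexified without mention when exponentials appear. Let $\cF$, $\cB$ and $\cP$ be the spaces of smooth solutions of
$$\psi_t=B\psi,\qquad\qquad q_t=Aq,\ \ [q]=0,\qquad\qquad p_t=-p_{xxx}+6Up_x,$$
respectively. The first is the \emph{Lax equation}. The pairing is independent of time on $\cF\times\cF$ and on $\cB\times\cP$. The map $p\mapsto p_x$ sends $\cP$ onto $\cB$, and its kernel consists of the constants.

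For a control $\eta$ compactly supported in $J$, let $\phi$ be the solution of $\phi_t=B\phi+\eta$ which vanishes before $J$. After $J$ it coincides with an element $E\eta\in\cF$. With the notation $\eta(z)=\sum_y\int\nu_y(t)z(t,y)\,dt$, we have
$$\langle E\eta,\psi\rangle=\eta(\psi),\qquad\psi\in\cF .$$
If $E\eta=0$, we call $\phi$ a \emph{loop} in $J$.

Let $\phi$ be a loop in $J$, and let $\psi$ be a loop or an element of $\cF$. Put $W(\psi,\phi)=\psi\phi_x-\phi\psi_x$. The solution of
\begin{equation}\label{second}
v_t=Av-3\partial_xW(\psi,\phi)
\end{equation}
which vanishes before $J$ coincides after $J$ with an element $Q(\psi,\phi)\in\cB$. For $p\in\cP$ and $q=p_x$,
\begin{equation}\label{Qp}
\langle Q(\psi,\phi),p\rangle=3\iint q\,W(\psi,\phi)=-\iint\phi\,(6q\psi_x+3q_x\psi).
\end{equation}
If $\psi\in\cF$, if $\eta$ is the control of $\phi$, and if $z$ is any smooth solution of
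\begin{equation}\label{zeq}
z_t-Bz=6q\psi_x+3q_x\psi,
\end{equation}
then one more integration by parts gives
\begin{equation}\label{Qz}
\langle Q(\psi,\phi),p\rangle=\eta(z).
\end{equation}

\begin{definition}
The \emph{fermionic} and \emph{bosonic obstruction spaces} are
\begin{align*}
N(J)&=\{\psi\in\cF\mid \psi=0\text{ on }J\times X\},\\
M(J)&=\Big\{q\in\cB\ \Big\vert\ \iint q\,W(\psi,\phi)=0\text{ for all }\psi\in\cF\text{ and all loops }\phi\text{ in }J\Big\}.
\end{align*}
Both decrease when actuators are added.
\end{definition}

We need high-frequency solutions, together with their variation with respect to the body. Let $q\in\cB$ be real, and let $\varepsilon$ be a commuting symbol with $\varepsilon^2=0$. Then $u=U+\varepsilon q$ solves KdV and has mean $\kappa$. The equation
\begin{equation}\label{R1}
2RR_{xx}-R_x^2+4(\lambda-u)R^2=4\lambda
\end{equation}
determines recursively a formal series
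\begin{equation}\label{Rexp}
R=1+\frac{u}{2\lambda}+\frac{3u^2-u_{xx}}{8\lambda^2}+\cdots .
\end{equation}
This is the resolvent series of Gel'fand and Dikii \cite{GD}. The identities in the next lemma are classical (see also \cite{KV}), and we recall their proof. Put
$$w=2u+4\lambda,\qquad\omega_j=4j^3+6\kappa j,\qquad\Omega_n=2\omega_{n/2}=n^3+6\kappa n .$$

\begin{lemma}\label{formal}
One has
\begin{equation}\label{R2}
R_t=wR_x-w_xR .
\end{equation}
There are formal series $\mu=j+\kappa/(2j)+O(j^{-3})$, with constant coefficients, and $S=jx+\omega_jt+O(j^{-1})$, with remainder periodic in $x$, such that for $\lambda=\mu^2$
\begin{equation}\label{phase}
S_x=\mu/R,\qquad S_t=\mu w/R .
\end{equation}
The Baker--Akhiezer series $\Psi=R^{1/2}e^{iS}$ and its square satisfy
$$\Psi_t=-4\Psi_{xxx}+6u\Psi_x+3u_x\Psi,\qquad(\Psi^2)_t=-(\Psi^2)_{xxx}+6u(\Psi^2)_x .$$
\end{lemma}

\begin{proof}
Differentiating \eqref{R1} gives $R_{xxx}=4(u-\lambda)R_x+2u_xR$. With this and the KdV equation, one checks that both sides of \eqref{R2} solve
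$$2RY_{xx}+2R_{xx}Y-2R_xY_x+8(\lambda-u)RY=4u_tR^2 .$$
This equation has only one formal solution $Y$, so \eqref{R2} holds. Equivalently $(1/R)_t=(w/R)_x$. Hence $[1/R]$ is constant and the equations \eqref{phase} are compatible. Define $\mu$ by $\mu[1/R]=j$, and $S$ by \eqref{phase} and $S(0,0)=0$. Their stated form follows from \eqref{Rexp}. Now \eqref{R1}, \eqref{R2} and \eqref{phase} say that
$$\Psi_{xx}=(u-\lambda)\Psi,\qquad\Psi_t=w\Psi_x-u_x\Psi .$$
Eliminating $\lambda$ gives the two equations.
\end{proof}

We write $D$ for the coefficient of $\varepsilon$ at fixed $j$. Factors outside $D$ are evaluated at $\varepsilon=0$. From the lemma and \eqref{Rexp},
\begin{equation}\label{var}
D\mu=O(j^{-3}),\qquad D\log R=\frac{q}{2j^2}+O(j^{-4}),\qquad \partial_xDS=-\frac{q}{2j}+O(j^{-3}).
\end{equation}

An expansion of a family of functions means an asymptotic expansion in $C^\infty([0,T]\times\T)$, after division by the exponential factor. Let $h^\sigma$ be the $\ell^2$ space with weight $(1+|k|)^\sigma$, and let $\fs=\bigcap_\sigma h^\sigma$. A matrix $K$ has \emph{order $-1$} if it is bounded from $h^\sigma$ to $h^{\sigma+1}$ for all real $\sigma$. Its transpose then has order $-1$ too. Such a matrix is compact on $\ell^2$, and if $a\in\ell^2$ and $(\Id+K)a\in\fs$, then $a\in\fs$.

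\begin{lemma}\label{wkb}
There are $\psi_k\in\cF$ and $p_n\in\cP$, for $k,n\in\Z$, with $p_0=1$ and the following properties.
\begin{enumerate}
\item They have the expansions $\Psi|_{j=k}$ and $\Psi^2|_{j=n/2}$, taken at $\varepsilon=0$. The maps $\psi\mapsto(\langle\psi,\psi_k\rangle)_k$ and $v\mapsto(\langle v,p_n\rangle)_{n\ne0}$ are isomorphisms of $\cF$ and $\cB$ onto $\fs$. Each $\psi\in\cF$ is a sum $\sum c_k\psi_k$ with $\|c\|_{h^\sigma}\asymp\|\psi(0)\|_{H^\sigma}$ for $\sigma\ge0$. All bounds are uniform for $U$ in a bounded subset of $C^\infty([0,T]\times\T)$.
\item For real $q\in\cB$ and $\psi=\psi_j$, equation \eqref{zeq} has solutions $\tilde z_j$ with expansion $D\Psi$.
\item For $\psi\in\cF$ and $q=\partial_xp_n$, equation \eqref{zeq} has solutions
$$z_n\sim e^{i(nx+\Omega_nt)}\sum_{m\ge0}\zeta_m\,(in)^{-m-1}.$$
For $m\le2$, the function $\zeta_m-(-2)^m\partial_x^m\psi$ is a combination, with smooth coefficients, of the $\partial_x^l\psi$ with $l<m$.
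\end{enumerate}
\end{lemma}

\begin{proof}
Truncate a formal solution at an order which tends to infinity slowly enough with the index. The error in the equation then decreases rapidly in $C^\infty$, and Lemma \ref{linear} removes it by a rapidly decreasing correction. This is uniform on bounded sets of bodies. It gives the expansions in parts 1 and 2.

For $|k|<k_0$ redefine $\psi_k(0)=e^{ikx}$. In the Fourier basis, $c\mapsto\sum c_k\psi_k(0)$ is $\Id+K$, where the columns with $|k|<k_0$ vanish and $|K_{lk}|\le C_m|k|^{-1}(1+|l-k|)^{-m}$ for all $m$. So $K$ has order $-1$, and its norm on $\ell^2$ is below $1/2$ for large $k_0$. Therefore $\Id+K$ and its transpose are invertible on every $h^\sigma$ with $\sigma\geq0$. The same argument applies to $p_n$, and part 1 follows.

For part 3, put $s=in$ and write formally $q=s\,a\,e^{i(nx+\Omega_nt)}$, where $a=1+a_1/s+\cdots$. For $z=\zeta e^{i(nx+\Omega_nt)}$, equation \eqref{zeq} becomes
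\begin{equation}\label{elliptic}
\big(3s^3+12s^2\partial_x+s(12\partial_x^2+6\kappa-6U)+\partial_t-B\big)\zeta=3s^2a\psi+3sa_x\psi+6sa\psi_x .
\end{equation}
The term $3s^3$ allows this to be solved recursively. One finds $\zeta_0=\psi$ and $\zeta_1=-2\psi_x+a_1\psi$. Modulo multiples of $\psi$ and $\psi_x$, one has $\zeta_2=-4\partial_x\zeta_1-4\psi_{xx}=4\psi_{xx}$. Truncate and correct as before.
\end{proof}

\begin{theorem}\label{fredholm}
For every $J$ the following hold.
\begin{enumerate}
\item The space $N(J)$ is finite-dimensional, and $E$ maps the controls in $J$ onto the annihilator of $N(J)$ in $\cF$.
\item For $\psi\in N(J)$ one has $\|\psi(0)\|_{H^\sigma}\le C_\sigma\|\psi(0)\|_{L^2}$, uniformly on bounded sets of bodies.
\item There is a real $\psi_*\in\cF$ such that
$$V(J)=\{Q(\psi_*,\phi)\mid\phi\text{ a loop in }J\text{ using only the actuator }0\}$$
is the annihilator in $\cB$ of a finite-dimensional subspace of $\cP$. In particular, $M(J)$ is finite-dimensional.
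\end{enumerate}
\end{theorem}

\begin{proof}
We start with part 3. By prescribing its value at one time of $J$, choose a real $\psi_*$ such that $g=\psi_*(\cdot,0)$ is not constant on $J$. Let $z_n$ be associated with $\psi_*$ by Lemma \ref{wkb}. Consider the two families $\psi_k(t,0)$, $k\in\Z$, and $in\,z_n(t,0)$, $n\ne0$. Index their disjoint union by $\iota$. The members have the form
$$m_\iota(t)=e^{i\tau_\iota t}\big(h_\iota(t)+O(1/|\iota|)\big),$$
where $(\tau_\iota,h_\iota)$ is $(\omega_k,1)$ or $(\Omega_n,g)$.

Within each family the gaps between frequencies grow quadratically. So for large $|\iota|$ there is at most one $\iota'\ne\iota$ with $|\tau_{\iota'}-\tau_\iota|\le|\iota|$, which we call the partner of $\iota$. It belongs to the other family, satisfies $|\iota'|\asymp|\iota|$, and is the partner of no other large index. All remaining $\iota'\ne\iota$ satisfy $|\tau_{\iota'}-\tau_\iota|\ge c(|\iota|+|\iota'|)$.

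We choose $\chi_\iota$ in a bounded subset of $C_c^\infty(J)$ such that
$$\int\chi_\iota h_\iota\,dt=1,\qquad\int\chi_\iota e^{i\sigma t}h_{\iota'}\,dt=0,\qquad\sigma=\tau_{\iota'}-\tau_\iota .$$
The second condition is imposed only when there is a partner $\iota'$. Since $g$ is real and not constant, $h_\iota$ and $e^{i\sigma t}h_{\iota'}$ are linearly independent on $J$ for every real $\sigma$. By compactness, this gives a bounded choice for bounded $\sigma$. For large $|\sigma|$, fix $\chi,\tilde\chi$ with $\int\chi h_\iota=\int\tilde\chi h_{\iota'}=1$, and normalize $\chi-c(\sigma)e^{-i\sigma t}\tilde\chi$. Here $c(\sigma)=\int\chi e^{i\sigma t}h_{\iota'}$ decreases rapidly, so the choice is again bounded.

Put $\nu^\iota=e^{-i\tau_\iota t}\chi_\iota$ for large $|\iota|$, and $\nu^\iota=0$ otherwise. Write $\int\nu^\iota m_{\iota'}=(\Id+K)_{\iota'\iota}$. The diagonal and partner entries of $K$ are $O(1/|\iota|)$. By integration by parts, the others decrease rapidly in $|\iota|+|\iota'|$. Hence $K$ has order $-1$. For $a\in\fs$ the input $\sum a_\iota\nu^\iota$ lies in $C_c^\infty(J)$ and has the moments $(\Id+K)a$. By the Fredholm alternative, we obtain every element of $\fs$ annihilated by the finite-dimensional space $\ker(\Id+K^{\mathsf T})\subset\fs$.

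Prescribe zero moments for the first family. Then $\phi$ is a loop, and by \eqref{Qz} the other moments are $in\langle Q(\psi_*,\phi),p_n\rangle$. Thus $V(J)$ contains the annihilator of a finite-dimensional subspace of $\cP$. It is therefore such an annihilator itself. If $p_x\in M(J)$, then $p$ annihilates $V(J)$, so $M(J)$ is finite-dimensional.

Now repeat the construction with the first family alone. There are no partners, and $K$ has order $-1$ uniformly on bounded sets of bodies. As above, the range of $E$ is the annihilator of a finite-dimensional subspace of $\cF$. This subspace is $N(J)$, because $\langle E\eta,\psi\rangle=\eta(\psi)$. Finally, if $\sum c_k\psi_k\in N(J)$, then $c=-K^{\mathsf T}c$. Hence $\|c\|_{h^{\sigma+1}}\le C_\sigma\|c\|_{h^\sigma}$, which gives part 2.
\end{proof}

\begin{corollary}\label{correct}
Let $\eta_l$, for an infinite set of positive integers $l$, be controls supported in one compact subinterval of $J$. Suppose that $\eta_l(\psi_k)$ decreases rapidly in $l+|k|$. Then for each $m$ there are controls $\tilde\eta_l$ of loops in $J$ such that the inputs of $l^m(\tilde\eta_l-\eta_l)$ tend to zero uniformly.
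\end{corollary}

\begin{proof}
On the Fr\'echet space of controls supported in that subinterval, $E$ has closed range by Theorem \ref{fredholm}. By Lemma \ref{wkb}, $l^mE\eta_l\to0$ in $\cF$. Apply the open mapping theorem.
\end{proof}

\begin{corollary}\label{nonzero}
For each nonzero $\psi\in\cF$ there is a loop $\phi$ in $J$ with $Q(\psi,\phi)\ne0$.
\end{corollary}

\begin{proof}
Let $m$ be the least integer such that $f=\partial_x^m\psi(\cdot,0)$ does not vanish identically on $J$. By Lemma \ref{linear}, $m\le2$. On $J$, Lemma \ref{wkb} gives
$$(in)^{m+1}z_n(t,0)=e^{i\Omega_nt}\big((-2)^mf(t)+O(1/n)\big).$$
Since $4^{1/3}$ is irrational, there are infinitely many $n>0$ for which $4^{-1/3}n$ is at distance at least $1/4$ from $\Z$. For large such $n$, we have $|\Omega_n-\omega_k|\ge c(n+|k|)^2$ for all $k$. Choose $\chi\in C_c^\infty(J)$ with $\int\chi f\ne0$. Corollary \ref{correct} applies to $\eta_n=\chi e^{-i\Omega_nt}\delta_0$ and gives loops with $\tilde\eta_n(z_n)\ne0$ for large $n$. Now use \eqref{Qz}.
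\end{proof}

\section{Control System with Fermionic Inputs}\label{sec4}

\subsection{Reduction to Two Generators}

\begin{definition}
An interval $J$ is \emph{full} if every element of $\cF$ equals $E\eta$ for some control in $J$, and every element of $\cB$ equals $Q(\phi_1,\phi_2)$ for some loops $\phi_1,\phi_2$ in $J$.
\end{definition}

\begin{lemma}\label{full}
Suppose that $J$ contains disjoint intervals $G_0<J_0<G_1<\dots<J_d<G_{d+1}$, where $d$ is the codimension of $V(J_0)$. If $N(G_l)=0$ for all $l$, and $M(J_l)=0$ for all $l\ge1$, then $J$ is full.
\end{lemma}

\begin{proof}
By Theorem \ref{fredholm}, $E$ is onto for controls in any one $G_l$. Put $\psi^0=\psi_*$ and $V_0=V(J_0)$. A proper subspace of $\cB$ containing $V_0$ is annihilated by a nonconstant $p\in\cP$, and $p_x\notin M(J_l)$ for $l\ge1$. So we can choose $\psi^1,\dots,\psi^d\in\cF$ in turn such that
$$V_l=V_{l-1}+\{Q(\psi^l,\phi)\mid\phi\text{ a loop in }J_l\}$$
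is larger than $V_{l-1}$, unless $V_{l-1}=\cB$. Thus $V_d=\cB$. Write $v\in\cB$ as $\sum_lQ(\psi^l,\phi^l)$, with $\phi^l$ a loop in $J_l$. Controls in the intervals $G_l$ produce a loop $\phi_1$ which equals $\psi^l$ on each $J_l$. Then $v=Q(\phi_1,\sum_l\phi^l)$.
\end{proof}

\begin{proposition}\label{reduction}
The system is soul controllable along $U$ on $[t_0,t_1]$ in each of the following cases.
\begin{enumerate}
\item $L<\infty$, and $(t_0,t_1)$ contains $2^{L+1}$ disjoint full intervals.
\item $L\le\infty$, and every subinterval of $(t_0,t_1)$ is full.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(\bar u,0)$ be the uncontrolled trajectory with $\bar u(t_0)=U(t_0)+[u^0]-\kappa$. Let $\bar A,\bar B$ be the operators $A,B$ with $\bar u$ in place of $U$.

First, a loop $\phi$ in a full interval $J$ is the body of an even solution of $\Phi_t=\bar B\Phi+H$, where $H$ is an even control and all coefficients are compactly supported in $J$. Indeed, the equation for $\Phi_I$ has a source which is compactly supported in $J$ and is determined by coefficients with smaller index sets. Since $E$ is onto, $H_I$ can be chosen to cancel the effect of this source after $J$.

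Let $I_h$ be the set with $\sum_{a\in I_h}2^{a-1}=h$, so that each set comes after its proper subsets. Take disjoint full intervals $J_1<J_2<\cdots$. We construct the control so that, at the right end of $J_h$, the coefficients with indices $I_1,\dots,I_h$ agree with those of $(\bar u,0)$. Assume this for $h-1$, and put $I=I_h$. Without further control, \eqref{tri} shows that the difference $e$ of the two $I$-coefficients solves the homogeneous equation. So it defines an element of $\cF$ or of $\cB$. In the second case its mean is zero because $[u]=[\bar u]$.

If $|I|$ is odd, use on $J_h$ the control $\theta^I\eta$ with $E\eta=-e$. It does not affect the earlier coefficients.

If $|I|$ is even, write $\theta^I=\alpha\beta$ with $\beta=\theta_{\max I}$. Choose loops in $J_h$ with $Q(\phi_1,\phi_2)=-e$, and lift them to $\Phi_1,\Phi_2$, with controls $H_1,H_2$. Use the odd control $\alpha H_1+\beta H_2$. Since $\alpha^2=\beta^2=0$, the trajectory with this control which starts on $(\bar u,0)$ is
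$$\xi=\alpha\Phi_1+\beta\Phi_2,\qquad u=\bar u+\theta^Iv,\qquad v_t=\bar Av-3\partial_xW(\Phi_1,\Phi_2).$$
At the right end of $J_h$ it has $\xi=0$, and the body of $v$ is $-e$. The actual trajectory has the same coefficients of indices $I_1,\dots,I_{h-1}$ as this one. By \eqref{tri}, their $I$-coefficients differ by $e$. This completes the induction step.

For finite $L$, the trajectory has joined $(\bar u,0)$ after $2^L-1$ steps. For $L=\infty$, let the $J_h$ accumulate at the midpoint $t_*$ of $[t_0,t_1]$. In an even step we may replace $(\Phi_1,\Phi_2)$ by $(\rho\Phi_1,\Phi_2/\rho)$ with $\rho>0$. Choose $\rho$ so that the coefficients of $\alpha H_1$ indexed by subsets of $\{1,\dots,h\}$ have inputs of $C^h$ norm at most $2^{-h}$. For $h\ge2^r$, neither $\theta^{I_h}\eta$ nor $\beta H_2$ contributes to a coefficient indexed by a subset of $\{1,\dots,r\}$. Hence every coefficient of the total control is smooth. Every coefficient of the trajectory agrees with that of $(\bar u,0)$ at the right end of $J_h$ for all large $h$, and so also at $t_*$.

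The same construction works backward from $(u^1,\xi^1)$ on the remaining intervals, with $-E$ and $-Q$ in place of $E$ and $Q$. The sum of the two controls joins the given states.
\end{proof}

\begin{lemma}\label{necessary}
If $N((t_0,t_1))\ne0$, then $\Sigma$ is not soul controllable along $U$ on $[t_0,t_1]$, for any $L$.
\end{lemma}

\begin{proof}
For $\psi$ in this space, $\langle\xi_{\{1\}},\psi\rangle$ is constant under every control.
\end{proof}

\subsection{The Bosonic Obstruction}

\begin{lemma}\label{invisible}
Let $q\in M(J)$. Then every coefficient of the series $D\log R$ and $DS$ is constant on $J\times X$.
\end{lemma}

\begin{proof}
Take $\chi_y\in C_c^\infty(J)$ with $\sum_y\int\chi_y=0$. For large $j$, let $\eta_j$ have the inputs $\chi_y(t)/\psi_j(t,y)$. Then $\eta_j(\psi_j)=0$. For $k\ne j$ we have $|\omega_k-\omega_j|\ge c(j+|k|)^2$, so $\eta_j(\psi_k)$ decreases rapidly. Fix $m$ and apply Corollary \ref{correct}. By \eqref{Qp} and \eqref{Qz}, the resulting loops satisfy $\tilde\eta_j(\tilde z_j)=0$. Since the $\tilde z_j$ are bounded,
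$$\sum_y\int\chi_y(t)\,\frac{\tilde z_j(t,y)}{\psi_j(t,y)}\,dt=o(j^{-m}).$$
The quotient has the expansion $\frac12D\log R+iDS$. As $m$ and the $\chi_y$ are arbitrary, each of its coefficients is constant on $J\times X$. Take real and imaginary parts.
\end{proof}

\begin{proposition}\label{rigid}
If $U(\cdot,0)$ is not constant on $J$, then $M(J)=0$.
\end{proposition}

\begin{proof}
Let $q\in M(J)$. All identities below are evaluated on $J\times\{0\}$. By Lemma \ref{invisible} and \eqref{phase}, $D(\mu w/R)=0$. Hence
$$2q+4D\lambda=\gamma\,(2U+4\lambda),\qquad\gamma=D\log R-D\mu/\mu .$$
The series $\gamma$ has constant coefficients, and $\gamma=O(j^{-2})$ by \eqref{var}. Subtract this identity at two times where $U$ takes different values. The result shows that $\gamma$ does not depend on $j$, so $\gamma=0$. Since $D\lambda=O(j^{-2})$, it follows that $q=0$ and $D\lambda=0$. Then $D\mu=0$ and $DR=0$. The coefficient of $\lambda^{-2}$ in \eqref{Rexp} now gives $q_{xx}=0$.

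It remains to find $q_x$. Put $Y=DR_x$. Apply $D$ to \eqref{R1}, to \eqref{R2}, and to the derivative $R_{xt}=wR_{xx}-w_{xx}R$ of \eqref{R2}. This gives
$$R\,DR_{xx}=R_xY,\qquad wY=2q_xR,\qquad Y_t=w\,DR_{xx},$$
and therefore $Y_t=2q_xR_x$. On the other hand, differentiate $Y=2q_xR/w$ in time and use \eqref{R2}:
$$Y_t=2q_xR_x+\frac{2R}{w}\Big(q_{xt}-2U_xq_x-\frac{2q_xU_t}{w}\Big).$$
So the bracket vanishes. Since $w=4j^2+O(1)$, its coefficient of $j^{-2}$ gives $q_xU_t=0$. On a subinterval where $U_t(t,0)\ne0$ we obtain $q=q_x=q_{xx}=0$. Lemma \ref{linear} shows that $q=0$ everywhere.
\end{proof}

\begin{proposition}\label{cluster}
For every $U$ and $J$ there is $\rho>0$ such that $N(J)=M(J)=0$ whenever $X=\{0,y,y'\}$ and $0<y<y'<\rho$.
\end{proposition}

\begin{proof}
Let $t\in J$. If $\psi\in N(J)$, Rolle's theorem shows that each of $\psi,\psi_x,\psi_{xx}$ has a zero in $\{t\}\times[0,y']$. If $q=p_x\in M(J)$, then by Lemma \ref{invisible} and \eqref{var} both $p(t,\cdot)$ and $q(t,\cdot)$ are constant on $X$. So each of $q,q_x,q_{xx}$ also has a zero there.

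Suppose that one of the two spaces is nonzero along a sequence with $y'\to0$. It is contained in the corresponding space for $X=\{0\}$, which is fixed and finite-dimensional. A subsequence of normalized elements therefore converges in $C^\infty$ to a nonzero solution. This solution and its first two $x$-derivatives vanish on $J\times\{0\}$, contrary to Lemma \ref{linear}.
\end{proof}

\subsection{Controllability}

The first theorem shows that a linear equation for one real function decides the nonlinear problem.

\begin{theorem}\label{criterion}
Let $1\le L\le\infty$, and suppose that $U(\cdot,0)$ is constant on no subinterval of $[0,T]$. Then $\Sigma$ is soul controllable along $U$ on every subinterval of $[0,T]$ if and only if $N(J)=0$ for every $J\subset[0,T]$.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{necessary}. Conversely, all the spaces $M(J)$ vanish by Proposition \ref{rigid}. So every interval is full by Lemma \ref{full}, and Proposition \ref{reduction} applies.
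\end{proof}

\begin{theorem}\label{generic}
Let $X=\{0\}$. There is a residual set of initial bodies $U(0)\in C^\infty(\T)$ for which $\Sigma$ is soul controllable along $U$ on $[0,T]$, for every $T>0$ and every $1\le L\le\infty$.
\end{theorem}

\begin{proof}
Fix $J$, and identify the elements of $N(J)$ with their initial values. Suppose that bodies $U^s$ converge to $U$, and let $N^s(J)$ be their obstruction spaces. By part 2 of Theorem \ref{fredholm}, orthonormal systems in $N^s(J)$ have a subsequence converging in $C^\infty$ to an orthonormal system in $N(J)$. Hence $\dim N(J)$ is upper semicontinuous, and the condition $N(J)=0$ is open.

To prove density, let $\psi\in N(J)$ be real and nonzero. By Corollary \ref{nonzero} and \eqref{Qp}, there are a real loop $\phi$ in $J$, with control $\eta$, and a real $q\in\cB$ such that
\begin{equation}\label{transv}
\iint\phi\,(6q\psi_x+3q_x\psi)\ne0 .
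\end{equation}
Let $U^s$ solve KdV with initial value $U(0)+sq(0)$, and let $B^s$ be its operator. The quotient $(U^s-U)/s$ solves $v_t=-v_{xxx}+3((U^s+U)v)_x$, so it tends to $q$ in $C^\infty$. Suppose that $\dim N^s(J)\ge\dim N(J)$ along a sequence of nonzero $s\to0$. By the compactness above, $\psi$ is then a limit of elements $\psi^s\in N^s(J)$ along a subsequence. For these,
$$0=\eta(\psi^s)=\iint\psi^s(\partial_t-B)\phi=-\iint\phi\,(B^s-B)\psi^s .$$
Dividing by $s$ and passing to the limit contradicts \eqref{transv}. So an arbitrarily small perturbation lowers the dimension, and finitely many perturbations make it zero.

For each $t$, the condition $U_t(t,0)\ne0$ is also open and dense, because the KdV flow is a homeomorphism of $C^\infty(\T)$. Intersect these conditions over rational $t>0$ and over intervals $J$ with positive rational end points. Theorem \ref{criterion} applies on the resulting residual set.
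\end{proof}

\begin{theorem}\label{three}
For every smooth body $U$, every $T>0$ and every finite $L$, there is $\rho>0$ such that $\Sigma$ is soul controllable along $U$ on $[0,T]$ whenever $X=\{0,y,y'\}$ and $0<y<y'<\rho$.
\end{theorem}

\begin{proof}
Choose $2^{L+1}$ disjoint subintervals of $(0,T)$. In the first half of each, choose $G_0<J_0$. The space $V(J_0)$ uses only the actuator $0$, so its codimension $d$ does not depend on $y,y'$. Choose $G_1<J_1<\dots<G_{d+1}$ in the second half. Proposition \ref{cluster} gives one $\rho$ for this finite collection of intervals. Now apply Lemma \ref{full} and Proposition \ref{reduction}.
\end{proof}

\begin{corollary}\label{global}
Let $L<\infty$, and allow in the first equation of \eqref{sys} an even force of zero mean, square integrable in time and supported in a given nonempty open set $\omega\subset\T$. Then any two states with the same mean can be joined, in some time, by such a force and a fermionic control at three suitable points. If the mean is real, the force can be taken real.
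\end{corollary}

\begin{proof}
By \cite{LRZ}, for each $\sigma\ge0$ two real functions in $H^\sigma(\T)$ of equal mean are joined, in some time, by a KdV solution in $C_tH^\sigma$ with a force $f\in L^2_tH^\sigma$ of zero mean supported in $\omega$. Take $\sigma$ large, and use this to join the two bodies by a solution $U$ which is unforced during the first and last unit of time. Let $b$ be the soul of the common mean. Then $\bar u=b+U(t,x+6bt)$, defined by a finite Taylor expansion, solves KdV with the force $f(t,x+6bt)$. By Theorem \ref{three}, we can steer onto $(\bar u,0)$ during the first unit of time, and from it to the target during the last.
\end{proof}

Constant bodies are not covered by Theorem \ref{criterion}. For them, define
$$\mathcal N_1=\{4(j^2+jk+k^2)\mid j,k\in\Z,\ j\ne k\},\qquad\mathcal N_2=\{n^2\mid n=1,2,\dots\}.$$
The reduction to eigenvectors in the next proof follows \cite{Ros}. The Fourier transform of loops in time was used for the ordinary KdV equation in \cite{CKN}.

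\begin{theorem}\label{constant}
Let $X=\{0\}$, $U\equiv\kappa$, $T>0$ and $2\le L\le\infty$. Then $\Sigma$ is soul controllable along $U$ on $[0,T]$ if and only if $-6\kappa\notin\mathcal N_1\cup\mathcal N_2$.
\end{theorem}

\begin{proof}
The finite-dimensional space $N(J)$ is invariant under $\partial_t$. If it is nonzero, its complexification contains an eigenvector, which is a combination of waves $e^{i(kx+\omega_kt)}$ with one common frequency. A nonzero combination of this kind can vanish at $x=0$ exactly when $\omega_j=\omega_k$ for some $j\ne k$. Thus $N(J)\ne0$ if and only if $-6\kappa\in\mathcal N_1$. In that case Lemma \ref{necessary} applies.

Next let $-6\kappa=n^2$. Then $\Omega_n=0$ and $\cos nx\in\cP$. The Fourier transform in time of a loop with input $\nu$ is $\hat\nu(\tau)G_\tau(x)$, where
$$G_\tau(x)=\frac1{2\pi i}\sum_k\frac{e^{ikx}}{\tau-\omega_k},\qquad\tau\in\R\setminus\{\omega_k\mid k\in\Z\}.$$
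Since $\overline{G_\tau(x)}=-G_\tau(-x)$, the function $W(\overline{G_\tau},G_\tau)$ is even in $x$. By Plancherel's theorem, so is $\int W(\phi_1,\phi_2)\,dt$ for any two real loops. Hence $\langle Q(\phi_1,\phi_2),\cos nx\rangle=0$ by \eqref{Qp}. On a trajectory from $(\kappa,0)$ to $(\kappa+\theta_1\theta_2\cos nx,0)$, the coefficients $\xi_{\{1\}}$ and $\xi_{\{2\}}$ would be loops, and $u_{\{1,2\}}$ would solve \eqref{second}. This would give $Q(\xi_{\{1\}},\xi_{\{2\}})=\cos nx$, a contradiction.

Finally let $-6\kappa\notin\mathcal N_1\cup\mathcal N_2$. By Lemma \ref{full} and Proposition \ref{reduction}, it is enough to prove $M(J)=0$ for all $J$. Both $\cF$ and the space of loops are invariant under $\partial_t$, so $M(J)$ is invariant by integration by parts. If it is nonzero, its complexification contains an eigenvector $q=p_x$, where
$$p=e^{i\Omega t}\sum_{n\ne0,\ \Omega_n=\Omega}c_ne^{inx}.$$
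The sum is finite, and $\Omega\ne0$ because $-6\kappa\notin\mathcal N_2$. Take $\psi=e^{i(jx+\omega_jt)}$ with $j$ large. From $\Omega_n+\omega_j-\omega_{n+j}=-3n(n+2j)^2$, a solution of \eqref{zeq} is
$$z=e^{i\tau t}\sum_n\frac{c_n\,e^{i(n+j)x}}{i(n+2j)},\qquad\tau=\Omega+\omega_j .$$
Since the gaps between the $\omega_k$ tend to infinity, $\tau$ is none of them.

There is a loop in $J$ whose input satisfies $\int\nu e^{i\tau t}dt\ne0$. To see this, start from a nonzero loop, which exists by Corollary \ref{nonzero}. If the integral vanishes, replace $\nu$ by $e^{-i\tau t}\int_{-\infty}^t\nu(s)e^{i\tau s}ds$. The new input lies in $C_c^\infty(J)$. Its transform $\int\nu e^{i\sigma t}dt$ still vanishes at every $\sigma=\omega_k$, and the order of its zero at $\tau$ has dropped by one. Finitely many steps suffice.

Now \eqref{Qz} gives $\sum_nc_n/(n+2j)=0$ for all large $j$. Hence all $c_n$ vanish, a contradiction.
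\end{proof}

\subsection{Examples}

\begin{example}\label{extwo}
Let $U\equiv-2/3$. Then $\omega_k=4k^3-4k$, so $1$, $\cos x$ and $\sin x$ belong to $\cF$. Some nonzero combination of them vanishes at any two given points. By Lemma \ref{necessary}, two actuators never give soul controllability. Thus the number three in Theorem \ref{three} cannot be lowered.
\end{example}

\begin{example}
Let $U\equiv-1/6$ and $X=\{0\}$. Since $1\notin\mathcal N_1$, every $N(J)$ is zero, and the Lax equation is exactly controllable in any time. Nevertheless, $(-1/6+\theta_1\theta_2\cos x,0)$ cannot be reached from $(-1/6,0)$ in any time. So for $L\geq2$ the hypothesis on $U(\cdot,0)$ cannot be dropped from Theorem \ref{criterion}.
\end{example}

\begin{example}
Let $U\equiv-7/6$. Then $\Omega_1=\Omega_2=\Omega_{-3}$, so some nonconstant $p\in\cP$ vanishes at any two given points for all time. Hence the linearized KdV equation is not controllable by bosonic Dirac forces at two points. However, $7\notin\mathcal N_1\cup\mathcal N_2$. By Theorem \ref{constant}, one fermionic actuator reaches every bosonic direction of zero mean in the soul.
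\end{example}

\section{Conclusion}\label{sec5}

For Kupershmidt's equation on the circle with fermionic point controls, the body and the mean are the only constraints on the reachable set in two general situations. These are a generic body with one actuator, and an arbitrary body with three close actuators and finitely many generators. The bosonic directions are all produced by the quadratic term, and the zero-curvature structure removes the last finitely many obstructions.

Three questions remain. We do not know whether $N(J)=0$ for every nonstationary body with one actuator. The spacing $\rho$ in Theorem \ref{three} depends on $L$ in our proof, and we do not know whether it must. The Manin--Radul equation is not covered: its two fields have the same dispersion, so the leading term of \eqref{elliptic} disappears.

\begin{thebibliography}{99}

\bibitem{Kup} B.~A. Kupershmidt, A super Korteweg--de Vries equation: an integrable system, \emph{Phys. Lett. A} 102 (1984), 213--215.

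\bibitem{MR} Yu.~I. Manin and A.~O. Radul, A supersymmetric extension of the Kadomtsev--Petviashvili hierarchy, \emph{Comm. Math. Phys.} 98 (1985), 65--77.

\bibitem{DR} A. Das and S. Roy, The zero curvature formulation of the sKdV equations, \emph{J. Math. Phys.} 31 (1990), 2145.

\bibitem{SPK} A. Sahoo, K.~C. Pati and T.~K. Khuntia, Characterization of normalizer of Lie superalgebra and its application to control theory, arXiv:2605.22694 (2026).

\bibitem{AT} V. Ayala and J. Tirao, Linear control systems on Lie groups and controllability, \emph{Proc. Sympos. Pure Math.} 64 (1999), 47--64.

\bibitem{RZ} D.~L. Russell and B.-Y. Zhang, Exact controllability and stabilizability of the Korteweg--de Vries equation, \emph{Trans. Amer. Math. Soc.} 348 (1996), 3643--3672.

\bibitem{LRZ} C. Laurent, L. Rosier and B.-Y. Zhang, Control and stabilization of the Korteweg--de Vries equation on a periodic domain, \emph{Comm. Partial Differential Equations} 35 (2010), 707--744.

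\bibitem{NWX} J. Niu, M. Wang and S. Xiang, The periodic KdV with control on space-time measurable sets, arXiv:2507.13740 (2025).

\bibitem{CKP} R.~A. Capistrano-Filho, V. Komornik and A.~F. Pazoto, Pointwise control of the linearized Gear--Grimshaw system, arXiv:1808.03721 (2018).

\bibitem{Ros} L. Rosier, Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain, \emph{ESAIM Control Optim. Calc. Var.} 2 (1997), 33--55.

\bibitem{CC} J.-M. Coron and E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004), 367--398.

\bibitem{CKN} J.-M. Coron, A. Koenig and H.-M. Nguyen, On the small-time local controllability of a KdV system for critical lengths, \emph{J. Eur. Math. Soc.} 26 (2024), 1193--1253.

\bibitem{BM} K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, \emph{J. Math. Pures Appl.} 136 (2020), 22--91.

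\bibitem{Gh} T. Gherdaoui, Small-time local controllability of the multi-input bilinear Schr\"odinger equation thanks to a quadratic term, arXiv:2407.07446 (2024).

\bibitem{FR} H.~O. Fattorini and D.~L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

\bibitem{DeW} B. DeWitt, \emph{Supermanifolds}, 2nd ed., Cambridge University Press, 1992.

\bibitem{SS} J.-C. Saut and B. Scheurer, Unique continuation for some evolution equations, \emph{J. Differential Equations} 66 (1987), 118--139.

\bibitem{Bou} J. Bourgain, Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations. II. The KdV-equation, \emph{Geom. Funct. Anal.} 3 (1993), 209--262.

\bibitem{GD} I.~M. Gel'fand and L.~A. Dikii, Asymptotic behaviour of the resolvent of Sturm--Liouville equations and the algebra of the Korteweg--de Vries equations, \emph{Russian Math. Surveys} 30:5 (1975), 77--113.

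\bibitem{KV} R. Killip and M. Vi\c{s}an, KdV is well-posed in $H^{-1}$, \emph{Ann. of Math.} 190 (2019), 249--305.

\end{thebibliography}

\end{document}
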